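# Finite-Order Parameter Estimation-Based Observer for Overparametrized Linear Systems with Quasi-Analytic Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive observer of the physical state is designed for overparametrized linear systems of order $n$ with a disturbance of relative degree $n$. The disturbance needs no finite-dimensional model. It belongs to a known Hilbert space in which no nonzero signal vanishes on a half-line. The observer has $O(n^2)$ states, scheduled resets and unbounded time-varying gains, some of them random. The plant signals are assumed bounded and independent of this random choice, and the similarity matrix is a known locally Lipschitz function of the canonical parameters. The state error then converges almost surely under an excitation condition that is necessary to identify these parameters. For a controllable plant and a quasi-analytic Denjoy–Carleman class of disturbances, one jump of the input gives any prescribed exponential rate. For observers with finite $C^1$ memory, neither quasi-analyticity nor randomization can be dropped.

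## I. Introduction

An adaptive observer recovers the state and the unknown parameters of a system from its input $u$ and output $y$. The classical schemes [1], [2] work in the observer canonical form, so they deliver the virtual state $\xi=Tx$ instead of the physical state $x$. They also rely on persistent excitation. The generalized parameter estimation-based observer (GPEBO) [3] needs only finite excitation (FE), which for an unperturbed regression is equivalent to identifiability [4].

Glushchenko and Lastochkin [5], [6] reconstructed the physical state of overparametrized systems. The main theorem of [6] gives exponential convergence under FE for a bounded, disturbance-free plant, and disturbances are left there for future work. Later papers admit a disturbance generated by a known linear exosystem [7], [8]. The closest result, [9], builds on [10] and admits a linear exosystem of known order with unknown parameters, provided that the disturbance has relative degree $n$. Perturbations without a model are treated in [11], [12] by averaging, under independence conditions. When the excitation is only finite, robust estimators such as [13] do not guarantee a vanishing error. Two shortcomings therefore remain in this literature:

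**S1.** Exact convergence under FE requires a disturbance model with finitely many unknown constants, and the observer is built around that model.

**S2.** Long-time averaging gains nothing from an excitation of finite duration.

This paper extends the theorem of [6] to infinite-dimensional disturbance classes while keeping the observer order finite. The exciting part of the record is stored as a few random integrals. Their disturbance content is cancelled afterwards, by extrapolating the disturbance backwards from later data.

The ingredients have well-known sources. They are penalized least squares with a Hilbert-space nuisance term [14], the duality between unique continuation and approximation [15], random sketches for streaming regression [16], and high-gain scaling [17]. Nonsmooth inputs were used to obtain identifiability in [18]. Under the assumptions of Sections II and III, the features that are new with respect to [5]–[13] are as follows.

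**F1.** An observer of order $O(n^2)$, whatever the disturbance class, converges almost surely. Its excitation condition is necessary for identifying the canonical parameters and reduces to FE when there is no disturbance.

**F2.** For a controllable plant whose input has a jump, one observer achieves a prescribed exponential rate against every real-analytic exosystem that evolves in a compact set. The order and the vector field of the exosystem are unknown.

**F3.** Among Denjoy–Carleman classes, observers with finite $C^1$ memory can handle exactly the quasi-analytic ones. A deterministic observer of this kind cannot cover all exciting inputs.

The following definitions are needed. The symbol $\partial$ means $d/dt$, and $\lesssim$ denotes an inequality up to a constant factor.

**Definition 1.** *A disturbance class is a separable Hilbert space $\mathcal D$ continuously embedded in $L^2_{\rm loc}[0,\infty)$. It has tail uniqueness if no nonzero member vanishes on a half-line. It has local uniqueness if no nonzero member vanishes on an interval.*

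For example, the square-integrable periodic signals of a given period have tail uniqueness.

**Definition 2.** *A regressor $\varphi$ is exciting modulo a linear space $\mathcal W$ over $[0,t_e)$, $t_e\le\infty$, if there is no $c\ne0$ for which $c^{\rm T}\varphi$ coincides on $[0,t_e)$ with a member of $\mathcal W$.*

For $\mathcal W=\{0\}$ and finite $t_e$ this is FE.

**Definition 3.** *Let $M_0=1$ and let $M_k/M_{k-1}$ be positive and nondecreasing. The Denjoy–Carleman class $C\{M\}$ consists of the smooth functions $d$ such that, for some $c,\varrho>0$,*
$$|d^{(k)}(t)|\le c\,\varrho^kM_k\quad\text{for all }k\ge0,\ t\ge0.\tag{1}$$
*The sequence $M$ is quasi-analytic if*
$$\sum_{k\ge1}M_{k-1}/M_k=\infty.\tag{2}$$

The sequence $M_k=k!$ is quasi-analytic. Its class contains all finite sums of sinusoids, with no restriction on the frequencies. It also contains every real-analytic output of a real-analytic autonomous system along a trajectory that stays in a compact set. Indeed, such an output has uniformly bounded holomorphic extensions to discs of a fixed radius, and Cauchy's inequalities give (1).

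## II. Problem Statement

The plant is
$$\dot x=A(\theta)x+B(\theta)u+D(\theta)d,\qquad y=C^{\rm T}(\theta)x,\qquad x(0)=x_0.\tag{3}$$
Here $x\in\mathbb R^n$, the pair $(C^{\rm T},A)$ is observable, and $\theta$, $x_0$ and the scalar disturbance $d$ are unknown. The scalar signals $u$ and $y$ are measured, and $u$ is locally bounded.

**Assumption 1.** *The signals $u$, $d$ and $x$ are bounded.*

**Assumption 2.** *$C^{\rm T}A^iD=0$ for $i=0,\dots,n-2$.*

**Assumption 3.** *The disturbance belongs to a known class $\mathcal D$ with tail uniqueness. No bound on $\|d\|_{\mathcal D}$ is known.*

Assumption 2 is the relative degree condition of [9], except that $D=0$ is allowed. An estimate $\hat x$ is sought, produced by a system of finite order, such that
$$\lim_{t\to\infty}\|\tilde x(t)\|=0,\qquad\tilde x=\hat x-x,\tag{4}$$
with an exponential rate whenever possible.

## III. Main Result

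As in [6], [9], a transformation $\xi=T(\theta)x$ brings (3) to the observer canonical form
$$\dot\xi=A_0\xi+\psi_ay+\psi_bu+e_n\delta,\qquad y=C_0^{\rm T}\xi.\tag{5}$$
Here $A_0$ is the upper shift matrix, $e_i$ are the unit vectors, $C_0=e_1$, and $\delta=(C^{\rm T}A^{n-1}D)d\in\mathcal D$. Put $\eta={\rm col}\{\psi_a,\psi_b,\xi(0)\}\in\mathbb R^{3n}$ and $T_I=T^{-1}$.

**Hypothesis.** *A Borel mapping $\mathcal T:\mathbb R^{3n}\to\mathbb R^{n\times n}$ is known that is Lipschitz near $\eta$ and satisfies $\mathcal T(\eta)=T_I(\theta)$.*

Hypotheses 1 and 2 of [6], with polynomial mappings, imply this one. They give $\theta=\mathcal G^{-1}\mathcal S$ and $T_I=\mathcal P^{-1}\mathcal Q$. Thus $\mathcal T$ is rational and regular at $\eta$, and it can be set to zero at its singular points.

Choose $K$ so that $A_K=A_0-KC_0^{\rm T}$ is Hurwitz, and let $\Lambda$ be its characteristic polynomial. The filters of [6] are
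$$\dot z=A_Kz+Ky,\quad\dot\Omega=A_K\Omega+I_ny,\quad\dot P=A_KP+I_nu,\quad\dot\Phi=A_K\Phi,\tag{6}$$
with $\Phi(0)=I_n$ and all other initial values zero. Set $H^{\rm T}=[\Omega\ \ P\ \ \Phi]$.

The difference $\zeta=\xi-z-H^{\rm T}\eta$ solves $\dot\zeta=A_K\zeta+e_n\delta$ with $\zeta(0)=0$. Hence $q=y-C_0^{\rm T}z$ and $\varphi=HC_0$ satisfy
$$q=\varphi^{\rm T}\eta+W\delta,\qquad(Wh)(t)=\int_0^tC_0^{\rm T}e^{A_K(t-\tau)}e_nh(\tau)\,d\tau,\tag{7}$$
and $\Lambda(\partial)Wh=h$. (In [6] the last block of $\varphi$ is printed as $-\Phi C_0$. Its entries span the same space as those of $\Phi^{\rm T}C_0$, so the FE condition is the same.)

The notation $\varphi\in{\rm E}(\mathcal D)$ means that $\varphi$ is exciting modulo $W\mathcal D$ over $[0,\infty)$. Excitation over any finite interval implies it.

Under local uniqueness the converse also holds. Suppose that $\varphi$ is exciting over no finite interval. The vectors $c$ with $c^{\rm T}\varphi=Wh_T$ on $[0,T]$ for some $h_T\in\mathcal D$ then form decreasing nonzero subspaces, which share some $c\ne0$. By local uniqueness $h_T$ does not depend on $T$, so $\varphi\notin{\rm E}(\mathcal D)$.

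The disturbance is extrapolated by the operators of the next lemma. Fix an orthonormal basis $\{h_m\}$ of $\mathcal D$ and a positive sequence $\varepsilon_j\downarrow0$.

**Lemma.** *Let $\mathcal D$ have tail uniqueness. There are times $t_1=1$, $t_{j+1}\ge t_j+1$, consecutive windows $I_{j1},\dots,I_{jm_j}\subset[t_j,t_{j+1}]$ and kernels $k_{jm}\in L^2(I_{jm})$ such that the operators*
$$E_jf=\sum_{m=1}^{m_j}\Big(\int_{I_{jm}}k_{jm}f\Big)h_m\tag{8}$$
*satisfy, for all $h\in\mathcal D$,*
$$\|E_jWh\|_{\mathcal D}\le2\|h\|_{\mathcal D},\qquad\|Wh-WE_jWh\|_{L^2(0,t_j)}\le\frac{\varepsilon_j}{j^2t_j^2}\|h\|_{\mathcal D}.\tag{9}$$
*Under local uniqueness one can take $t_j=j$.*

*The proof is in Appendix A.*

Let $g$ be a path of a standard Brownian motion in $\mathbb R^{3n}$, drawn at the design stage, and put $\beta_{jm}=\int_0^{t_j}g\,Wh_m$. None of $g$, $k_{jm}$, $\beta_{jm}$ depends on the data. With $v={\rm col}\{\varphi,q\}$, the filter
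$$\dot L=gv^{\rm T},\qquad L(0)=0\tag{10}$$
runs at all times.

Stage $j$ starts at $t_j$ with the resets $R\leftarrow L(t_j)$ and $Q\leftarrow0$. On each window $I_{jm}$ the equation $\dot w=k_{jm}v$ is integrated from $w=0$. At the end of the window,
$$Q\leftarrow Q+ww^{\rm T},\qquad R\leftarrow R-\beta_{jm}w^{\rm T}.\tag{11}$$
At $t_{j+1}$, before the next stage starts, the extended regressor $\overline\varphi_j\in\mathbb R^{3n\times3n}$ and the vector $\overline q_j$ are read from
$$Q+\frac{j^4}{\varepsilon_j^2}R^{\rm T}R=\begin{bmatrix}\overline\varphi_j&\overline q_j\\\overline q_j^{\rm T}&*\end{bmatrix}.\tag{12}$$
The estimate $\hat\eta$ and the excitation level $\lambda$ are initially zero. They change only at these instants, by the rule
$$\text{if }\lambda_{\min}(\overline\varphi_j)>\lambda:\qquad\hat\eta\leftarrow\overline\varphi_j^{-1}\overline q_j,\qquad\lambda\leftarrow\lambda_{\min}(\overline\varphi_j).\tag{13}$$

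The level $\lambda$ controls a scalar gain. For a chosen $\gamma>0$,
$$\dot\ell=\gamma\min\{\ell,\ 1+\lambda^{1/(2n)}-\ell\},\qquad\ell(0)=1.\tag{14}$$
Let $z_\ell$ and $H_\ell$ come from a second copy of (6) in which $K$ is replaced everywhere by $K_\ell={\rm diag}\{\ell,\dots,\ell^n\}K$. The state estimate is algebraic, as in [6]:
$$\hat x=\hat T_I\,(z_\ell+H_\ell^{\rm T}\hat\eta),\qquad\hat T_I=\mathcal T(\hat\eta).\tag{15}$$
The observer stores $O(n^2)$ data-dependent numbers. Write $\tilde\eta=\hat\eta-\eta$ and $\tilde T_I=\hat T_I-T_I$.

To measure excitation, let $\|f\|_{*T}$ be the least $L^2(0,T)$ norm of a primitive of $f$. This norm is nondecreasing in $T$. Define
$$\alpha(\varepsilon,T)=\inf_{\|c\|=1,\ h\in\mathcal D}\Big(\|h\|_{\mathcal D}^2+\varepsilon^{-2}\|c^{\rm T}\varphi-Wh\|_{*T}^2\Big),\qquad\alpha_j=\alpha(\varepsilon_j,t_j).\tag{16}$$

**Theorem 1.** *Let Assumptions 2 and 3 hold, and let $\theta,x_0,u,d$ be fixed independently of $g$. With probability one, the following statements hold.*

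1. *The constant $c_g=\sup_{t\ge1}t^{-2}\|g\|_{L^2(0,t)}$ is finite, and whenever $\lambda(t)>0$,*
$$\|\tilde\eta(t)\|\le(2+c_g)\|\delta\|_{\mathcal D}\big/\sqrt{\lambda(t)}.$$
*Moreover, $\lambda(t_{j+1})\ge\alpha_j$ for all large $j$.*
2. *If $\varphi\in{\rm E}(\mathcal D)$, then $\tilde\eta\to0$. If Assumption 1 and the Hypothesis hold too, then $\tilde T_I\to0$ and (4) is achieved.*
3. *Suppose, in addition to all conditions of item 2, that $\mathcal D$ has local uniqueness, $t_j=j$, and*
$$j^{-1}\ln\alpha_j\to\infty.\tag{17}$$
*Then $\tilde x$, $\tilde\eta$ and $\tilde T_I$ are $O(e^{-\gamma t})$.*

*Conversely, if $\varphi\notin{\rm E}(\mathcal D)$, then the same signals $u,y$ are produced by (5) with a different $\eta\in\mathbb R^{3n}$ and some $\delta\in\mathcal D$.*

*The proof is in Appendix B.*

The converse concerns the unrestricted vector $\eta$, so a particular parametrization may need less excitation. The independence requirement allows feedback from $y$, but not from the estimates.

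**Remark 1.** *The case $\mathcal D=\{0\}$ is the setting of [6], and ${\rm E}(\mathcal D)$ is then FE. Here $\hat\eta=\eta$ and $\hat x=x$ as soon as $\lambda>0$, without any continuity of $\mathcal T$. No coefficient $\beta_{jm}$ is needed, so one may take $g=\varphi$. Then $\overline\varphi_j$ is a positive multiple of $(\int_0^{t_j}\varphi\varphi^{\rm T})^2$, and the conclusions of [6] follow without randomization.*

The excitation conditions can be checked on the input alone. Call $t_*>0$ a *break point* of $u$ if $u$ is smooth on each side of $t_*$ near that point, up to and including $t_*$, and its one-sided derivatives of some order $k\ge0$ differ there.

**Proposition.** *Let $M$ be quasi-analytic. There is a class $\mathcal D_M\supset C\{M\}$ with local uniqueness such that the following holds whenever $(A,B)$ is controllable, Assumption 2 is met and $d\in\mathcal D_M$.*

1. *If $u$ is not almost everywhere equal to a smooth function on $(0,\infty)$, then $\varphi\in{\rm E}(\mathcal D_M)$.*
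2. *If $u$ has a break point and $\varepsilon_j\le e^{-j^2}$, then (17) holds.*
3. *For a sequence $\varepsilon_j\le e^{-j^2}$ that depends only on $M,n,K$, condition (17) holds for every $u$ that coincides with some $u_0\in\mathcal D_M$ on an interval but not on all of $[0,\infty)$.*

*The proof is in Appendix C.*

Condition (17) implies $\varphi\in{\rm E}(\mathcal D)$, because otherwise $\alpha_j$ is bounded. With $u_0=0$, item 3 covers every nonzero bounded input of finite duration, however smooth it is.

It remains to show that quasi-analyticity and randomization are needed. An observer has *finite $C^1$ memory* if its estimates for $t>1$ are determined by the data on $[1,\infty)$ and by the value at $(u,y)|_{[0,1]}$ of a $C^1$ mapping $L^\infty(0,1)\times C[0,1]\to\mathbb R^N$. Forward complete smooth differential equations of any finite order have this property, and so does each realization of (10)–(15). A randomized observer is selected at random independently of the plant. The event $\tilde x\to0$ is assumed jointly measurable in the selection and the data.

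Consider the controllable plant
$$\dot x=-x+u+d,\qquad y=\theta x,\qquad x(0)=0,\qquad\theta\in\{1,2\}.\tag{18}$$
It satisfies Assumption 2 and the Hypothesis, with $T_I=1/\psi_b$. It satisfies Assumption 1 for all bounded $u,d$.

**Theorem 2.** *The following holds for the plant (18).*

1. *Suppose that $M$ is not quasi-analytic and $u$ is the indicator of $[0,1/2]$. For every randomized observer with finite $C^1$ memory there are $\theta$ and $d\in C\{M\}$ for which (4) fails with positive probability.*
2. *Every deterministic observer with finite $C^1$ memory fails (4) for some $\theta$, some finite sum of sinusoids $d$, and some $u$ equal to a finite sum of sinusoids plus a nonzero bounded signal supported in $[0,1]$.*

*The proof is in Appendix D.*

In item 1 the data do determine $\theta$, since $\dot y$ jumps by $-\theta$ at $t=1/2$. The obstacle is the finite memory. Together with Theorem 1 and the Proposition, this shows that (2) is the exact boundary among Denjoy–Carleman classes. Each scenario in item 2 satisfies item 3 of the Proposition, so the randomized observer solves it with probability one.

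**Remark 2.** *The gains and the number of windows per stage are unbounded in general, and no uniform robustness to measurement noise is claimed. A larger class $\mathcal D$ also makes ${\rm E}(\mathcal D)$ more demanding. When an exosystem model is available, the observers of [7]–[9] may therefore work with inputs that are not exciting modulo $W\mathcal D_M$. The observer of [8] also does without Assumption 2.*

## IV. Example

The conditions are checked analytically for the system of [6] with the disturbance channel of [9]:
$$\dot x=\begin{bmatrix}0&\theta_1+\theta_2&0\\-\theta_2&0&\theta_2\\0&-\theta_3&0\end{bmatrix}x+\begin{bmatrix}0\\0\\\theta_3\end{bmatrix}u+\begin{bmatrix}\theta_1\theta_2\\0\\0\end{bmatrix}d,\qquad y=x_3.$$
Let all $\theta_i$ be positive. Since $C^{\rm T}D=C^{\rm T}AD=0$, Assumption 2 holds. The transfer function from $u$ to $y$ is $b/a$, where
$$a(s)=s^3+\theta_2(\theta_1+\theta_2+\theta_3)s,\qquad b(s)=\theta_3\big(s^2+\theta_2(\theta_1+\theta_2)\big).$$
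These polynomials are coprime, so the plant is controllable and observable. With $\vartheta=-\psi_{a2}-\psi_{b3}/\psi_{b1}=\theta_2\theta_3$, the Hypothesis holds for
$$\mathcal T=\begin{bmatrix}-\psi_{b3}/(\psi_{b1}\vartheta)&0&1/\vartheta\\0&-1/\psi_{b1}&0\\1&0&0\end{bmatrix}.$$

Let $d\in C\{k!\}$, for instance a coordinate of a Lorenz trajectory plus an unknown number of sinusoids. Apply $u=k_p(r-y)$ with $k_p>0$, where $r$ makes a single step at some $t_*>0$. The polynomial $a+k_pb$ is Hurwitz by the Routh criterion, so Assumption 1 holds. The instant $t_*$ is a break point of $u$.

For $M_k=k!$ and $\varepsilon_j=e^{-j^2}$, Theorem 1 and the Proposition give $\tilde x=O(e^{-\gamma t})$ almost surely. The observer knows neither $t_*$ nor the equations that generate $d$.

## V. Conclusion

The theorem of [6] was extended to disturbances of relative degree $n$ from any Hilbert class with tail uniqueness, by means of a randomized observer of order $O(n^2)$. For controllable plants and quasi-analytic Denjoy–Carleman classes, one break point of the input gives a prescribed exponential rate. Quasi-analyticity and randomization were both shown to be necessary for observers with finite $C^1$ memory. Feedback from the estimates and the best attainable accuracy under measurement noise are left open.

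## Appendix

### A. Proof of the Lemma

Suppose that $t_j$ has been chosen. The operator $W:\mathcal D\to L^2(0,t_j)$ is compact, because it is a bounded restriction followed by a Volterra operator with a continuous kernel. Let $\Pi$ be the orthogonal projection onto the span of $h_1,\dots,h_{m_j}$. By compactness, $m_j$ can be chosen so that
$$\|W(I-\Pi)\|\le\varepsilon_j/(2j^2t_j^2).$$

For a window $I$ and $k\in L^2(I)$, let $k^\sharp\in\mathcal D$ represent the functional $h\mapsto\int_Ik\,Wh$. Fix the left end $\tau$ of $I$, and let the right end and $k$ vary. The vectors $k^\sharp$ then form a linear subspace. If $h$ is orthogonal to it, then $Wh=0$ on $[\tau,\infty)$. Hence $h=\Lambda(\partial)Wh=0$ there, and $h=0$ by tail uniqueness. The subspace is therefore dense.

Given $\nu>0$, choose consecutive windows and kernels with $\|k_{jm}^\sharp-h_m\|_{\mathcal D}\le\nu$. Then $\|E_jW-\Pi\|\le\nu\sqrt{m_j}$, and (9) follows for small $\nu$. Take any $t_{j+1}\ge t_j+1$ that is not smaller than the end of the last window.

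Under local uniqueness, the density argument works for each fixed window. The windows can then be equal parts of $[j,j+1]$. ∎

### B. Proof of Theorem 1

*Step 1: the parameter error.* For a scalar signal $f$, let $F_jf$ be the vector made of the $m_j$ coordinates of $E_jf$, followed by
$$\frac{j^2}{\varepsilon_j}\int_0^{t_j}g\,(f-WE_jf).$$
At the end of stage $j$, (10) and (11) give $R=\int_0^{t_j}g\,(v-WE_jv)^{\rm T}$, where the operators act componentwise. Thus (12) is the Gram matrix of $F_j\varphi_1,\dots,F_j\varphi_{3n},F_jq$.

Let $\mathbf F$ have the columns $F_j\varphi_i$, so that $\overline\varphi_j=\mathbf F^{\rm T}\mathbf F$. By (7), $F_jq=\mathbf F\eta+F_jW\delta$. If $\overline\varphi_j>0$, then
$$\|\overline\varphi_j^{-1}\overline q_j-\eta\|=\|(\mathbf F^{\rm T}\mathbf F)^{-1}\mathbf F^{\rm T}F_jW\delta\|\le\frac{\|F_jW\delta\|}{\sqrt{\lambda_{\min}(\overline\varphi_j)}}.\tag{A1}$$
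Since $g(t)/t\to0$ almost surely, $c_g$ is finite. The bounds (9) and the Cauchy–Schwarz inequality give $\|F_jW\delta\|\le(2+c_g)\|\delta\|_{\mathcal D}$. With (13), this proves the error bound in item 1.

*Step 2: the sketch preserves excitation.* The signal $r_j=\varphi-WE_j\varphi$ does not depend on $g$. Hence the square matrix $J_j=\int_0^{t_j}gr_j^{\rm T}$ has independent centered Gaussian rows. Their common covariance $\Sigma_j$ satisfies
$$c^{\rm T}\Sigma_jc=\int_0^{t_j}\Big(\int_\tau^{t_j}c^{\rm T}r_j\Big)^2d\tau\ge\|c^{\rm T}r_j\|_{*t_j}^2.\tag{A2}$$
Thus $J_j$ has the law of $Z\Sigma_j^{1/2}$, where $Z$ is a standard Gaussian $3n\times3n$ matrix.

If $\|Zc\|<\nu$ for a unit vector $c$, then some column of $Z$ lies within $\sqrt{3n}\,\nu$ of the span of the others. Each such distance is distributed as the modulus of a standard normal variable. Therefore
$$\mathbb P\{\sigma_{\min}(Z)<j^{-2}\}\le(3n)^{3/2}j^{-2}.$$
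By the Borel–Cantelli lemma, almost surely $j^4J_j^{\rm T}J_j\ge\Sigma_j$ for all large $j$. For these $j$ and every unit vector $c$, put $h=E_j(c^{\rm T}\varphi)$. Then
$$c^{\rm T}\overline\varphi_jc=\|h\|_{\mathcal D}^2+\frac{j^4}{\varepsilon_j^2}\|J_jc\|^2\ge\|h\|_{\mathcal D}^2+\varepsilon_j^{-2}\|c^{\rm T}\varphi-Wh\|_{*t_j}^2\ge\alpha_j.$$
This completes item 1.

*Step 3: $\alpha_j\to\infty$ if $\varphi\in{\rm E}(\mathcal D)$.* Otherwise, along a subsequence, there are unit vectors $c_j$ and a bounded sequence $f_j\in\mathcal D$ with $\|c_j^{\rm T}\varphi-Wf_j\|_{*t_j}\lesssim\varepsilon_j$. Pass to a further subsequence with $c_j\to c$ and $f_j\rightharpoonup h$. Compactness of $W$ gives $\|c^{\rm T}\varphi-Wh\|_{*T}=0$ for every $T$. Hence $c^{\rm T}\varphi=Wh$, a contradiction. It follows that $\lambda\to\infty$ and $\tilde\eta\to0$.

*Step 4: the state error.* Since $\lambda$ is nondecreasing, (14) gives
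$$1\le\ell\le1+\lambda^{1/(2n)},\qquad0\le\dot\ell\le\gamma\ell.$$
If $\ell$ were bounded, then eventually $\dot\ell=\gamma\ell$, which is impossible. So $\ell\to\infty$. By item 1, $\tilde\eta=O(\ell^{-n})$, and by the Hypothesis, $\tilde T_I=O(\ell^{-n})$.

Consider the system $\dot\chi=(A_0-K_\ell C_0^{\rm T})\chi+f$. For an integer $m$, set $\overline\chi_i=\ell^{m-i}\chi_i$ and $\overline f_i=\ell^{m-i-1}f_i$. Then
$$\dot{\overline\chi}=\ell\Big[\big(A_K+\dot\ell\,\ell^{-2}\,{\rm diag}\{m-i\}\big)\overline\chi+\overline f\Big].\tag{A3}$$
Here $\dot\ell\,\ell^{-2}\le\gamma/\ell\to0$. In the time variable $\int\ell\,dt$, (A3) is a Hurwitz system with a vanishing perturbation of its matrix. Thus $\overline\chi$ is bounded whenever $\overline f$ is bounded.

With $m=1$ this applies to each column of $H_\ell^{\rm T}$ and gives $H_\ell=O(\ell^{n-1})$. The signal $\zeta_\ell=\xi-z_\ell-H_\ell^{\rm T}\eta$ solves the same system with $f=e_n\delta$. With $m=n+1$ one obtains $\zeta_\ell=O(1/\ell)$. Since $\xi$ is bounded,
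$$\tilde x=\hat T_I\,(H_\ell^{\rm T}\tilde\eta-\zeta_\ell)+\tilde T_I\xi=O(1/\ell).\tag{A4}$$
This proves item 2.

Under the conditions of item 3, $\lambda(t)$ grows faster than every exponential, while $\ell\le e^{\gamma t}$. Hence eventually $\dot\ell=\gamma\ell$, and item 3 follows.

*Step 5: the converse.* Let $c^{\rm T}\varphi=Wh$ with $c\ne0$ and $h\in\mathcal D$. Define
$$\xi^*=z+H^{\rm T}(\eta+c)+\int_0^te^{A_K(t-\tau)}e_n(\delta-h)\,d\tau.$$
By (7), $C_0^{\rm T}\xi^*=y$. By (6), $\xi^*$ then solves (5) with the parameter vector $\eta+c$ and the disturbance $\delta-h$. ∎

### C. Proof of the Proposition

The Denjoy–Carleman theorem is used in the following form [19, Section 1.3]. If (2) holds, a function that obeys the bounds (1) on a compact interval and vanishes on a subinterval is zero. If (2) fails, some nonzero compactly supported function obeys these bounds on $\mathbb R$.

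*Step 1: the class.* Put $S_k=1+\sum_{i\le k}M_{i-1}/M_i$ and $N_k=M_kS_1\cdots S_k$. The ratios $N_k/N_{k-1}$ are nondecreasing. By the Abel–Dini theorem,
$$\sum_k\frac{N_{k-1}}{N_k}=\sum_k\frac{S_k-S_{k-1}}{S_k}=\infty.$$
Let $\mathcal D_M$ be the separable Hilbert space of smooth functions with finite norm
$$\|h\|_{\mathcal D_M}^2=\sum_{k\ge0}N_k^{-2}\int_0^\infty e^{-t}|h^{(k)}(t)|^2dt.$$
It contains $C\{M\}$ because $S_k\to\infty$.

Let $f$ be a finite linear combination of derivatives, of order at most $m$, of members of $\mathcal D_M$. On $[0,T]$, Sobolev's inequality gives $|f^{(k)}|\lesssim N_{k+m+1}$ uniformly in $k$. The shifted sequence still satisfies (2). So every such $f$ that vanishes on an interval is zero. In particular, $\mathcal D_M$ has local uniqueness.

*Step 2: an identity.* Identify a vector $f\in\mathbb R^n$ with the polynomial $\sum f_is^{n-i}$. Put $a=s^n-\psi_a$, $b=\psi_b$ and $c={\rm col}\{c_a,c_b,c_0\}$. In the sense of distributions on $(0,\infty)$,
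$$a(\partial)y=b(\partial)u+\delta,\qquad\Lambda(\partial)c^{\rm T}\varphi=c_a(\partial)y+c_b(\partial)u.$$
For $r=c^{\rm T}\varphi-Wh$ and $\pi=c_ab+c_ba$, it follows that
$$(a\Lambda)(\partial)r=\pi(\partial)u+c_a(\partial)\delta-a(\partial)h.\tag{A5}$$
By controllability, $a$ and $b$ are coprime. Hence the linear map $(c_a,c_b)\mapsto\pi$ is invertible.

Suppose that $r=0$ on $[0,T)$, where $T\le\infty$ and $c\ne0$. If $\pi=0$, then $c_a=c_b=0$, so $h=\Lambda(\partial)c^{\rm T}\varphi=0$ on $(0,T)$. Then $C_0^{\rm T}e^{A_Kt}c_0=0$, which gives $c=0$. Thus $\pi\ne0$. By (A5), $\pi(\partial)u$ is smooth on $(0,T)$, and hence so is $u$. This proves item 1.

Suppose moreover that $u=u_0\in\mathcal D_M$ on a subinterval of $(0,T)$. By (A5) and Step 1, $\pi(\partial)(u-u_0)=0$ on $(0,T)$, and therefore $u=u_0$ on $(0,T)$. Consequently, an input that equals $u_0$ on a subinterval of $(0,T)$, but not on all of $(0,T)$, makes $\varphi$ exciting modulo $W\mathcal D_M$ over $[0,T)$.

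*Step 3: item 3.* For an integer $T\ge1$, let $\mathcal K_T$ be the set of tuples $(\eta,\delta,u_0,u)$ with the following properties:

- $\|\eta\|$, $\|\delta\|_{\mathcal D_M}$, $\|u_0\|_{\mathcal D_M}$ and $\|u\|_{L^\infty(0,T)}$ are at most $T$;
- the determinant of $(c_a,c_b)\mapsto\pi$ has modulus at least $1/T$;
- $u=u_0$ on a subinterval of $[0,T]$ of length $1/T$, and $\|u-u_0\|_{*T}\ge1/T$.

Every sequence in $\mathcal K_T$ has a subsequence along which $\eta$ and the subinterval converge, while $\delta,u_0,u$ converge weakly. The limit belongs to $\mathcal K_T$. The corresponding regressors converge in $L^2(0,T)$, because (5) and (6) act on $u,\delta$ through compact operators that depend continuously on $\eta$.

By Step 2, the limiting regressor is exciting over $[0,T)$. The subsequence argument of Appendix B, Step 3, therefore shows that $\inf_{\mathcal K_T}\alpha(\varepsilon,T)\to\infty$ as $\varepsilon\to0$.

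Choose decreasing $\varepsilon_j\le e^{-j^2}$ such that $\alpha(\varepsilon_j,T)\ge e^{j^2}$ on $\mathcal K_T$ for all $T\le j$. Each scenario in item 3 belongs to some $\mathcal K_T$. For $j\ge T$ it satisfies $\alpha_j\ge\alpha(\varepsilon_j,T)\ge e^{j^2}$.

*Step 4: item 2.* Let $k$ be the lowest order of a derivative that jumps at $t_*$, and fix $T>t_*$. Choose $\chi\in C_c^\infty(0,T)$ that equals $1$ near $t_*$, with support so small that $u$ is smooth there except at $t_*$. Integration by parts shows that the Fourier transform of $\chi u$ has modulus $\gtrsim\omega^{-k-1}$ for large $\omega$.

Take $\|c\|=1$ and $h\in\mathcal D_M$, and put
$$\mu=1+\|h\|_{\mathcal D_M}+\varepsilon^{-1}\|r\|_{*T}.$$
The constants below do not depend on $c$, $h$ or small $\varepsilon$. Test (A5) against $\chi e^{-i\omega t}$. The left-hand side is $\lesssim\mu\varepsilon\omega^{2n+1}$ in modulus. The terms with $\delta$ and $h$, and the smooth function $\chi\pi(\partial)u-\pi(\partial)(\chi u)$, contribute $\lesssim\mu\omega^{-k-2}$. Hence, for large $\omega$,
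$$|\pi(i\omega)|\lesssim\mu\,(\omega^{-1}+\varepsilon\omega^{2n+k+2}).$$

Put $\kappa=1/(2n+k+3)$ and $\omega_0=\varepsilon^{-\kappa}\ge1$. Rescaling to $[1,2]$ and the equivalence of norms on polynomials of degree less than $2n$ give $\|\pi\|\lesssim\max_{[\omega_0,2\omega_0]}|\pi(i\omega)|$. Therefore
$$\|c_a\|+\|c_b\|\lesssim\mu\varepsilon^\kappa.\tag{A6}$$

It remains to bound $c_0$. By (A6), the function $f=C_0^{\rm T}e^{A_Kt}c_0-Wh$ satisfies $\|f\|_{*T}\lesssim\mu\varepsilon^\kappa$. Its Sobolev norm of order $n+1$ on $(0,T)$ is $\lesssim\mu$. Interpolation between the orders $0$ and $n+2$, applied to the primitive of least norm, bounds the Sobolev norm of $f$ of order $n$ by a constant times $\mu\varepsilon^{\kappa/(n+2)}$.

Since $f^{(i)}(0)=C_0^{\rm T}A_K^ic_0$ for $i<n$, the same bound holds for $\|c_0\|$. Thus $1=\|c\|\lesssim\mu\varepsilon^{\kappa/(n+2)}$. It follows that $\alpha(\varepsilon,T)\gtrsim\varepsilon^{-2\kappa/(n+2)}$ for small $\varepsilon$, which gives (17). ∎

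### D. Proof of Theorem 2

Put $p=\dot y+y=\theta(u+d)$. The output is a bounded linear function of $p$ on $[0,1]$. Append $y(1)$ to the observer memory, and denote the resulting $C^1$ function of $(u,p)|_{[0,1]}$ by $\mathcal Z$. The value of $\mathcal Z$ and the signals $u,p$ for $t>1$ determine $y$ and $\hat x$ for $t>1$.

On each Banach space used below, the derivative of $\mathcal Z$ attains its maximal rank $m$ on a nonempty open set. By the constant rank theorem, each point of this set has a neighborhood $U$ on which $m$ components of $\mathcal Z$ form a submersion $\mathcal Z_0$ and determine the other components. If $m=0$, then $\mathcal Z$ is constant, and the coincidences of memory sought below are immediate.

*Item 1.* By the Denjoy–Carleman theorem and an affine change of variable, some real function obeys bounds of the form (1) and has a support with convex hull $[0,1/2]$. Let $f_0$ be the convolution of its square with the indicator of $[0,1/2]$. Then $f_0$ is positive on $(0,1)$ and zero elsewhere.

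By Leibniz's rule and $M_iM_{k-i}\le M_k$, the functions $f_i=f_0\cos(t/i)$, $i\ge1$, obey (1) with common constants. Their span is dense in $L^2(0,1)$. Indeed, if $f$ is orthogonal to all of them, the entire function $\omega\mapsto\int_0^1ff_0\cos\omega t\,dt$ vanishes at every point $1/i$, so $ff_0=0$.

Let $X=\sum_i2^{-i}X_if_i$, where the $X_i$ are independent standard normal variables. Almost surely $X\in C\{M\}$, and the law of $X$ has full support in $L^2(0,1)$. For $d=(1+X)/\theta$ one has $p=\theta u+1+X$. For $t>1$ this gives $u=0$ and $p=1$, so $x\to1/\theta$.

Suppose that the observer succeeds almost surely for each $\theta$ and $d$. By Fubini's theorem, some realization of it succeeds for almost every $X$ and both values of $\theta$. Fix this realization, and regard $\mathcal Z$ as a function of $p\in L^2(0,1)$. Let $G_\theta$ be the set of those $p$ which, continued by $p=1$, give $\hat x\to1/\theta$. Then
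$$\mathcal Z(G_1)\cap\mathcal Z(G_2)=\emptyset,\qquad\theta u+1+X\in G_\theta\ \text{ almost surely}.\tag{A7}$$

Take a point $p_0$ of maximal rank, with $U$ and $\mathcal Z_0$ as above. By density, some $m$ of the functions $f_i$ span a space $V$ on which the derivative of $\mathcal Z_0$ at $p_0$ is invertible. The inverse function theorem with parameters gives a neighborhood $U'$ of $p_0$ and a ball $\mathcal B\subset\mathbb R^m$ with the following property. For each $p'\in U'$, the mapping $\mathcal Z_0$ takes a relatively open subset of $(p'+V)\cap U$ diffeomorphically onto $\mathcal B$.

Condition on the coefficients $X_i$ of all the other functions $f_i$. Then $\theta u+1+X$ has a positive density on a coset of $V$. By full support, this coset meets $U'$ with positive probability. Hence some coset $p'+V$ with $p'\in U'$ lies in $G_\theta$ up to a Lebesgue null set.

It follows that $\mathcal Z_0(G_\theta\cap U)$ contains almost every point of $\mathcal B$. This holds for both values of $\theta$, so the two images intersect. Since $\mathcal Z_0$ determines $\mathcal Z$ on $U$, this contradicts (A7).

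*Item 2.* Regard $\mathcal Z$ as a function of $(u,p)\in C[0,1]^2$. Finite sums of sinusoids are dense in $C[0,1]$. So there is a point $(u_0,p_0)$ of maximal rank that consists of such sums, with $p_0\ne0$. For small $f_1,f_2\in C[0,1]$, define
$$\Psi(f_1,f_2)=\mathcal Z_0(u_0+f_1,\ p_0+f_1)-\mathcal Z_0(u_0+f_2,\ p_0+2f_2).$$
The map $(f_1,f_2)\mapsto(f_1-f_2,\ f_1-2f_2)$ is invertible, so $\Psi$ is a submersion at zero. Near zero, $\Psi^{-1}(0)$ is therefore a $C^1$ manifold of finite codimension.

Its tangent space contains nonzero vectors of the forms $(f_1,0)$ and $(0,f_2)$, and hence their sum. A curve in the manifold tangent to this sum yields arbitrarily small $f_1\ne0$ and $f_2\ne0$ with $\Psi(f_1,f_2)=0$.

Extend $f_1,f_2$ by zero. For $\theta=1,2$, take
$$u=u_0+f_\theta,\qquad d=p_0/\theta-u_0,$$
so that $p=p_0+\theta f_\theta$. The two scenarios have the same value of $\mathcal Z$ and the same $u,p$ for $t>1$. They therefore have the same $y$ and $\hat x$ for $t>1$, while their states are $y$ and $y/2$. Since $\dot y=-y+p_0$ for $t>1$ and $p_0$ is a nonzero sum of sinusoids, $y$ does not tend to zero. So (4) fails in at least one of the two scenarios. ∎
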